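# The Price of Completion in the k-MST Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Ravi and Vempala approximated the k-MST problem by finding a cheap tree on a fraction of the k vertices and then completing it, at the loss of a constant factor. We ask how much completion must lose, and show that the loss vanishes as the fraction tends to one. For fixed ε, any polynomial-time algorithm that spans (1−ε²)k vertices at b times the optimal cost yields a (b+45ε)-approximation that spans k. The algorithm is used as a black box. The main step replaces the quota by a weighted one that may safely be missed by a small fraction.

We also study completion in other problems. We obtain an O(log k)-approximation for the undirected buy-at-bulk k-Steiner tree problem, for which the best bound we know of is O(log³ n). For set cover and ρ ≥ 2, we show that any ρ-approximation for the prize-collecting version gives a (ρ + ln ρ + 3)-approximation for covering k elements. No Lagrangian guarantee is needed.

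## 1 Introduction

Throughout, G = (V,E) is a connected undirected graph with n vertices, non-negative integer edge costs c, and a root r. A *rooted tree* is a subtree of G containing r. The rooted k-MST problem asks for a cheapest rooted tree on k vertices. In the more general *quota tree* problem, the vertices have non-negative integer prizes p, written in binary, and the tree must collect prize at least K.

Call an algorithm an *(α,b)-algorithm* if it returns a rooted tree on at least αk vertices whose cost is at most b times that of the k-MST. Blum, Ravi and Vempala [2] designed a bicriteria algorithm of this kind and then *completed* its output. If L is the optimal cost, their completion starts from a tree of cost 4L on k/2 vertices and ends with a tree of cost 17L.

How much of this loss is necessary? Is it easier to span 99% of the required vertices than to span all of them?

On a single instance the two tasks can be very different. If 99% of the required vertices sit at the root, the empty solution settles the first task and says nothing about the second. Repeating the algorithm on what remains may take log k rounds. We show that, nevertheless, the two tasks have the same approximation threshold in the limit.

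### Previous work

The completion in [2] unites up to three trees, each of which may cost a constant times L. It also needs a second subroutine, a *tree approximator*, for instances in which nearly all vertices are to be spanned.

Later algorithms meet the quota by using the structure of primal-dual solutions, or the *Lagrangian multiplier preserving* (LMP) property of a prize-collecting algorithm; see [7]. This line of work gave the ratios 2+ε of Arora and Karakostas [1], 2 of Garg [8], and recently 1.94281 [20]. A bicriteria guarantee alone provides neither tool. We know of no earlier reduction that preserves the ratio of an arbitrary bicriteria algorithm for k-MST. The closest result in spirit is that of Li and Svensson [16], who showed that a constant number of extra facilities does not make k-median easier to approximate.

Two generalizations of k-MST give each edge a non-negative integer length ℓ in addition to its cost, and specify a set of terminals. The *depth* of a vertex is the length of its tree path to r.

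- The *shallow-light k-Steiner tree* problem asks for a cheapest rooted tree with k terminals at bounded depth.
- The *buy-at-bulk k-Steiner tree* problem minimizes the cost of the tree plus the sum of the depths of k terminals in it.

Hajiaghayi, Kortsarz and Salavatipour [10] gave an O(log⁴ n)-approximation for the second problem. Khani and Salavatipour [14] improved this to O(log³ n). For the first problem they obtained factors O(log² n) in cost and O(log n) in depth. When the k terminals are given in advance, O(log k) is achievable for both problems [17, 19].

In *partial cover*, we are given sets with costs and must cover k elements. Könemann, Parekh and Segev [15] obtained the ratio (4/3+ε)ρ from an LMP ρ-approximation for the prize-collecting version. Mestre [18] showed that 4/3 is optimal within their black-box framework. Other general reductions [12, 6] start from an algorithm that rounds the set cover LP.

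### Main result

**Theorem 1** *Fix a rational 0 < ε < 1. Any (1−ε², b)-algorithm for rooted k-MST yields a (b+45ε)-approximation for rooted k-MST, and more generally for the quota tree problem. The reduction makes n^{O(1/ε)} calls and spends polynomial time per call. Each call is on the input graph with zero-cost leaves attached.*

*If trees are replaced by closed walks through r in both the hypothesis and the conclusion, the same holds with ratio b+170ε.*

Consider any class of instances closed under attaching zero-cost leaves. Let b(α) be the infimum of the b for which the class has a polynomial-time (α,b)-algorithm. Theorem 1 says that b(α) tends to b(1) as α tends to 1. It also transfers every ratio for k-MST, up to an arbitrarily small loss, to binary prizes. The usual reduction, which copies vertices, is only pseudo-polynomial as a black box.

Theorem 1 is a reduction, and does not itself lower the best ratio for k-MST. It rests on the following reweighting theorem.

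**Theorem 2** *Let 0 < ε ≤ 1/20 be rational. Suppose we are given a quota tree instance, a number L > 0, and a rooted tree H of cost at most L that meets the quota. Suppose we are also given a set A ∋ r of at most 2/(5ε) vertices, such that every vertex of positive prize is within distance R of A. In polynomial time we can compute weights w ≥ 0 and a target W > 0 such that:*

*(a) Every vertex set that contains A and has prize at least K has weight at least W.*

*(b) Every rooted tree of cost at most L and weight at least (1−2ε²)W can be extended in polynomial time to meet the quota, by adding edges of total cost at most 20εL + R.*

The term εL is optimal up to a constant factor (Lemma 4).

For the next two theorems we return to the iteration of [2], which turns out to need very little of the structure of k-MST.

**Theorem 3** *In undirected graphs, for k ≥ 2, the buy-at-bulk k-Steiner tree problem has a polynomial-time O(log k)-approximation. The shallow-light k-Steiner tree problem can be approximated in polynomial time within O(log k) in cost, while exceeding the depth bound by a factor O(log k).*

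These match the bounds of [17, 19] for given terminals.

**Theorem 4** *Let ρ ≥ 2. Suppose that prize-collecting set cover has a polynomial-time ρ-approximation, for arbitrary penalties, on a class of set systems with costs. Then partial cover has a polynomial-time (ρ + ln ρ + 3)-approximation on that class. If the given algorithm is LMP, the ratio is also at most ρ + 4.*

The last bound improves on 4ρ/3 when ρ > 12. Our algorithm lies outside the framework of [18]: it changes which elements are penalized, and it buys sets that the prize-collecting algorithm did not return.

Section 2 describes the reweighting. Section 3 proves Theorems 2 and 1, and Section 4 proves Theorems 3 and 4.

## 2 Algorithm

We use the following published result as a subroutine.

**Fact 1** (Garg [8]; for binary prizes see [13] and [9, Appendix B.2].) *The rooted quota tree problem has a polynomial-time 2-approximation.*

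We write dist for shortest-path distance under c. For a function g on V and a vertex set or subgraph S, we write g(S) for the sum of g over the vertices of S.

### 2.1 Overview

The tree H may be too expensive to output, but a small part of it is affordable. Prize that can be recovered cheaply along H therefore needs little protection, and we lower its weight. This shrinks the target, and with it the amount that a bicriteria algorithm is allowed to miss. The idea is related to knapsack-cover inequalities [3], which remove a fixed set of items from a covering constraint. Here the items are only partly removed.

Two questions must be settled. The first is what "cheaply" means. We measure the prize Δ, beyond the quota, that is available at cost O(L). A small shortfall d can then be repaired at cost O(Ld/Δ), plus one connecting path.

The second is how to assign the weights. It is not enough to look at each vertex and its incident edges, since a large cluster behind a long edge must be protected as a whole. We walk around H and pour weight at a fixed rate per unit of distance. Each vertex absorbs as much as its prize allows, and the excess is carried forward. This is the familiar recursion for the backlog of a queue. It has the property we need: any omitted stretch of the walk consists of a prefix whose weight pays for visiting it, followed by vertices whose weight was not lowered at all.

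### 2.2 Description

The procedure is given in Figure 1.

```
1  Choose integers 0 ≤ h(v) ≤ p(v), zero outside H, with h(V) = K.
   Set s ← p − h.
   Comment: h is the committed prize and s is the spare prize.
2  Find an integer Δ₀ ≥ 0 and a rooted tree H′ such that c(H′) ≤ 2L,
   s(H′) ≥ Δ₀, and s(T) ≤ Δ₀ for every rooted tree T with c(T) ≤ L.
3  Δ ← max(Δ₀, 1),   μ ← Δ/(5εL).
4  Let v₀ = r, v₁, ..., v_m be a depth-first preorder of H.
   Set β₀ ← 0 and u ← 0 everywhere.
5  For i = 1, ..., m
       g_i    ← dist(v_{i−1}, v_i)
       u(v_i) ← min( h(v_i), β_{i−1} + μ g_i )
       β_i    ← β_{i−1} + μ g_i − u(v_i)
6  w(v) ← u(v) + s(v), plus an extra 2Δ if v ∈ A.
   W ← u(V) + 2Δ|A|.
```

Figure 1: The reweighting procedure.

To carry out step 2, say that an integer j *succeeds* if the algorithm of Fact 1, run with prizes s and quota j, returns a tree of cost at most 2L. Then 0 succeeds and s(V)+1 does not. Binary search finds a Δ₀ that succeeds while Δ₀+1 does not, even if success is not monotone. The failure of Δ₀+1 certifies the last condition of step 2.

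## 3 Analysis

### 3.1 Upper bound

The next three lemmas prove Theorem 2. By construction, 0 ≤ u ≤ h and β_i ≥ 0.

**Lemma 1** *If S ⊇ A and p(S) ≥ K, then w(S) ≥ W.*

**Proof.** Since h(S) + s(S) ≥ h(V), we have s(S) ≥ h(V∖S) ≥ u(V∖S). Add u(S) + 2Δ|A| to both sides. ■

Now let Q be a rooted tree with c(Q) ≤ L and w(Q) ≥ W − η, where η = 2ε²W. The preorder gives Σ g_i ≤ 2L, so u(V) ≤ 2μL = 2Δ/(5ε). Together with the bound on |A|, this gives W ≤ 6Δ/(5ε). Hence

$$\eta \le 2.4\,\varepsilon\Delta \le 0.12\,\Delta. \tag{1}$$

Expanding w(Q) ≥ W − η and using s(Q) ≤ Δ from step 2, we get

$$u(V\setminus Q) + 2\Delta\,|A\setminus Q| \;\le\; s(Q)+\eta \;\le\; 1.12\,\Delta. \tag{2}$$

In particular, Q contains A.

**Lemma 2** *At cost at most 5.6εL, we can extend Q to a rooted tree Q′ with p(Q′) ≥ K − η.*

**Proof.** Consider a maximal run v_i, …, v_j of consecutive vertices missing from Q. Then i ≥ 1 and v_{i−1} ∈ Q. If u = h throughout the run, do nothing.

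Otherwise let t be the last index in the run with u(v_t) < h(v_t). The minimum in step 5 was attained by its second argument, so β_t = 0. Summing the recursion gives

$$\sum_{l=i}^{t} u(v_l) \;=\; \beta_{i-1} + \mu\sum_{l=i}^{t} g_l \;\ge\; \mu\sum_{l=i}^{t} g_l .$$

Join v_{i−1}, v_i, …, v_t in order by shortest paths. The runs are disjoint, so by (2) the total cost is at most u(V∖Q)/μ ≤ 1.12Δ/μ = 5.6εL.

Let Q′ ⊇ Q be a spanning tree of the resulting graph. Every vertex outside Q′ has h = u. Therefore

$$p(Q') = K - h(V\setminus Q') + s(Q') \;\ge\; K - u(V\setminus Q) + s(Q) \;\ge\; K-\eta,$$

where the last step is the first inequality of (2). ■

The remaining shortfall is removed by averaging, in the spirit of Lemma 3 of [2].

**Lemma 3** *At cost at most 14.4εL + R, we can extend Q′ to meet the quota.*

**Proof.** Let d = K − p(Q′). This is an integer, and we may assume that d ≥ 1. By (1), d ≤ 0.12Δ. Thus Δ > 1, and so Δ = Δ₀.

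The graph H ∪ H′ is connected, costs at most 3L, and has prize at least h(H) + s(H′) ≥ K + Δ. More than Δ of this prize lies outside Q′.

Take a closed walk of cost at most 6L through H ∪ H′. Place each vertex on a circle of circumference 6L, at the position of its first visit. A uniformly random arc of length 6Ld/Δ contains, in expectation, prize at least d from outside Q′. Hence some arc of this length does. We may slide it until it starts at a vertex of positive prize, so it can be found by trying at most n arcs.

Add the corresponding part of the walk, at cost at most 6Lη/Δ ≤ 14.4εL. Connect its first vertex to A ⊆ Q at cost at most R. ■

### 3.2 Lower bound

A relative error of ε² in the weight has led to a relative error of ε in the cost. No choice of weights satisfying (a) avoids this square root.

**Lemma 4** *For every m and ε ≤ 1/20 there is an input to Theorem 2, with L = 3m, A = {r} and R = 1, that has the following property. For all w ≥ 0 and W satisfying (a), some rooted tree of cost at most L and weight at least (1−ε²)W needs extra cost ⌊εm⌋ to meet the quota.*

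**Proof.** Take a star with center r and unit edge costs. It has m *large* leaves of prize m+1 and 2m *small* leaves of prize 1. Let p(r) = 0 and K = m(m+1) + m. A rooted tree meets the quota exactly when it contains all large leaves and at least m small ones.

Let a be the total weight of r and the large leaves, and let σ be the total weight of the m lightest small leaves. By (a), W ≤ a + σ. Put t = ⌊εm⌋.

If σ ≥ εa, omit only the t lightest large leaves. The remaining weight is at least (1−ε)a + 2σ ≥ a + σ.

If σ < εa, take all large leaves and the m−t heaviest small leaves. The weight is at least a + (1−ε)σ ≥ (1−ε²)(a+σ).

In both cases t more edges are needed. ■

### 3.3 From the weights to the reduction

**Proof of Theorem 1.** If ε > 1/20, Fact 1 suffices. Otherwise, let T* be an optimal tree, of cost OPT. Fact 1 also handles OPT = 0.

We first guess a skeleton of T*, following Arora and Karakostas [1]. Let A ∋ r be a maximal set of vertices of T* whose pairwise distances exceed 5ε·OPT. A closed walk of cost 2·OPT visits all of them, so |A| ≤ 2/(5ε). Let R be the largest distance from a vertex of T* to A. By maximality, R ≤ 5ε·OPT.

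We try all n^{O(1/ε)} choices of A and R, and output the cheapest feasible tree found. Consider the correct choice.

Set to zero the prizes of all vertices farther than R from A. The tree T* remains feasible. Fact 1 gives a feasible tree H, and we put L = c(H) ≤ 2·OPT. Compute w and W by Theorem 2. By (a), w(T*) ≥ W.

Let N = ⌈2n/ε²⌉. Attach to each vertex v exactly

$$\lceil N\cdot\min(1,\,w(v)/W)\rceil$$

new leaves, using edges of cost zero. With its new leaves, T* has at least N vertices. Call the given algorithm with k = N, and let Q be the part of its output that lies in G. Then c(Q) ≤ b·OPT. Counting vertices gives

$$(1-\varepsilon^2)N \;\le\; N\,w(Q)/W + 2n,$$

so w(Q) ≥ (1−2ε²)W.

If c(Q) > L, then H itself costs less than b·OPT. Otherwise, part (b) of Theorem 2 extends Q to a feasible tree of cost at most

$$b\cdot\mathrm{OPT} + 20\varepsilon L + R \;\le\; (b+45\varepsilon)\,\mathrm{OPT}.$$

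For closed walks, doubling the tree of Fact 1 is a 4-approximation, which settles the case ε > 1/20. Otherwise, choose A on an optimal walk and proceed as above with L = 2c(H) ≤ 4·OPT. If the walk returned costs more than L, use H doubled. If not, apply (b) to a spanning tree of the walk, and add two copies of each extension edge to the walk. The result is connected and Eulerian, and the added cost is at most 2(20εL + R) ≤ 170ε·OPT. ■

## 4 Completion in other problems

The proof of Theorem 6 in [2] rests on a dichotomy. Suppose a set U falls d short of the quota, and let O be the set served by an optimal solution.

- If U has many elements outside O, then O has many more than d elements outside U. A bicriteria algorithm then finishes the job.
- Otherwise U lies almost inside O. We can then discard the solution built so far and serve nearly all of U again, cheaply.

Both proofs below use this idea from [2]. For buy-at-bulk trees we first need a better bicriteria algorithm.

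### 4.1 Shallow-light trees

Let Z be the set of terminals; we may assume that r ∉ Z. Let L, Λ > 0 be bounds on cost and depth. We use variables x_e ≥ 0 for the edges and z_v ∈ [0,1] for the terminals. Each terminal v sends a flow f^v of value z_v to r. Write f^v_e for the total flow of v on e, in both directions. The constraints are

$$f^v_e\le x_e,\qquad z(Z)=k,\qquad c\cdot x\le L,\qquad c\cdot f^v\le Lz_v,\qquad \ell\cdot f^v\le \Lambda z_v. \tag{3}$$

This system is feasible if some rooted tree of cost at most L has k terminals at depth at most Λ.

Fix a solution, and discard the terminals with z_v = 0. Order the rest by non-increasing z_v, and put r before all of them. By averaging over the flow paths, each terminal has a *direct path* to r with c/L + ℓ/Λ ≤ 2. Put

$$t=\lceil\log_{4/3}k\rceil,\qquad \Gamma=(8t+2)L.$$

The next lemma combines merging in rounds, as in [17], with the ball packing used for online and priority Steiner trees [11, 4]. It measures progress by the total z-value of the remaining terminals. This lets each round handle all values of z at once.

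**Lemma 5** *In polynomial time we can give each terminal v a parent earlier in the order, and a path P_v to that parent, such that:*

- *ℓ(P_v) ≤ 4Λ for every v;*
- *every terminal reaches r in at most t+1 parent steps;*
- *Σ_v z_v c(P_v) ≤ Γ.*

**Proof.** Let Y be the set of terminals that have no parent yet. While z(Y) > 1, perform the following round.

Put τ = 2L/z(Y), and give each edge e the size m_e = c_e/τ + ℓ_e/Λ. Let m(·,·) be the resulting distance. Call v ∈ Y *near* if it is within distance 4 of an earlier member of Y ∪ {r}, and *far* otherwise. Far terminals are at distance more than 4 from each other and from r.

We claim that the far terminals have total z-value at most z(Y)/2. For a far terminal v, let φ_v(a) = min(2, m(v,a)). For an edge e = aa′, let γ_{v,e} = |φ_v(a) − φ_v(a′)|/m_e, with γ_{v,e} = 0 if m_e = 0. Each γ_{v,e} is at most 1.

In fact Σ_v γ_{v,e} ≤ 1. A vertex is at distance less than 2 from at most one far terminal, so at most two terms are non-zero. If there are two, they come from terminals v and v′ with m(v,a) < 2 and m(v′,a′) < 2. Their numerators add up to 4 − m(v,a) − m(v′,a′). This is less than m_e, because m(v,v′) > 4.

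Since φ_v(v) = 0 and φ_v(r) = 2, the constraints (3) give

$$2z_v \;\le\; \sum_e f^v_e\,\gamma_{v,e}\,m_e \;\le\; \frac1\tau\sum_e \gamma_{v,e}\,c_e x_e + z_v .$$

Summing over the far terminals bounds their z-value by L/τ = z(Y)/2, as claimed.

Let each near terminal point to an earlier member of Y ∪ {r} within distance 4. The pointers form a forest, which we color properly with two colors. The near terminals of one color have z-value at least z(Y)/4. Give each of them its target as parent, let P_v be a shortest path under m, and remove these terminals from Y. None of their parents is removed in this round.

Each of these paths has length at most 4Λ and cost at most 4τ. The round therefore contributes at most 4τ·z(Y) = 8L to the sum.

After at most t rounds, z(Y) ≤ 1. Attach the remaining terminals to r by their direct paths, which contributes at most 2L. A terminal always leaves Y strictly before its parent does, so it reaches r in at most t+1 steps. ■

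**Lemma 6** *From a solution of (3) we can find, in polynomial time, a rooted tree of cost at most (48t+14)L that has k terminals at depth at most (8t+10)Λ.*

**Proof.** Let S_θ = {v : z_v ≥ θ}, and let C(θ) be the sum of c(P_v) over v ∈ S_θ. The set S_θ ∪ {r} is closed under taking parents.

Buy the paths P_v for v in S = S_{1/2}, at cost at most 2Γ. If |S| ≥ k, these paths suffice. Otherwise let d = k − |S|, and note that z(Z∖S) ≥ d.

Choose θ uniformly from (0,1/2], and let N(θ) = |S_θ∖S|. Then E[N] ≥ 2d and E[C] ≤ 2Γ. Hence some θ satisfies

$$N(\theta)/d \;\ge\; 1 + C(\theta)/(2\Gamma).$$

We find it by trying all distinct sets S_θ. For this θ we have N ≥ d and C ≤ 2ΓN/d.

Consider the parent tree on S_θ ∪ {r}, in which the edge above v costs c(P_v). Its Euler tour costs 2C. Mark one visit to each of the N terminals of S_θ∖S. Among the N segments that span d cyclically consecutive marks, one costs at most 2Cd/N ≤ 4Γ. Buy the paths of this segment, and the direct path of one of its terminals.

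The segment covers a connected part of the parent tree. Any two of its vertices are therefore joined within it by at most 2(t+1) of the paths P_v. Thus k terminals are connected to r by paths of length at most (8t+10)Λ, at total cost at most 6Γ + 2L. Output a shortest-path tree under ℓ of the edges bought. ■

Trying the powers of two for L proves the second assertion of Theorem 3. (If Λ = 0, delete the edges of positive length and use Λ = 1. An optimum of cost zero is detected directly.)

### 4.2 Buy-at-bulk trees

The *value* of a solution is its cost plus the total depth of the terminals it serves. Two solutions can be merged without exceeding the sum of their values, by taking a shortest-path tree under ℓ in their union.

**Fact 2** (Chekuri, Khanna and Naor [5].) *Suppose that each of j terminals has a unit flow f^v to r with f^v_e ≤ x_e. A tree serving all j terminals, of value O(log 2j)·(c·x + Σ_v ℓ·f^v), can be found in polynomial time.*

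**Proof of Theorem 3.** Let O be the k terminals served by an optimal solution. By trying powers of two, we may assume that we know L with OPT ≤ L ≤ 2·OPT. We use two routines. Whenever either succeeds, it returns a solution of value O(log k)·L.

*Grow(Y, j)* solves (3) with terminal set Y, quota ⌈j/2⌉ and Λ = 2L/j. It then serves exactly ⌈j/2⌉ terminals using Lemma 6. It succeeds whenever |O ∩ Y| ≥ j, because fewer than j/2 terminals of O have depth greater than 2L/j.

*Rebuild(U, d)*, for |U| ≤ k, looks for x, z and flows on the terminal set U such that

$$f^v_e\le x_e,\qquad z(U)\ge |U|-d,\qquad c\cdot x+\sum_v \ell\cdot f^v\le L .$$

These exist whenever |U∖O| ≤ d. At most 2d terminals of U have z_v < 1/2. The routine serves all the others by applying Fact 2 to 2x and the flows f^v/z_v.

We maintain a solution that is either empty or an output of Rebuild. Let D > 0 be its shortfall. Call Grow twice, each time on the unserved terminals and with j equal to the current shortfall, and stop if the quota is reached. Each call succeeds. The merged solution serves a set U with shortfall d ≤ D/4.

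If d > 0, call Grow(Z∖U, 2d). If this succeeds, we serve k terminals by merging at most four solutions, each of value O(log k)·L.

If it fails, then |O∖U| < 2d, and so |U∖O| = |O∖U| − d < d. Replace the entire solution by Rebuild(U, d). The new shortfall is at most 3d ≤ 3D/4, so the process ends after O(log k) iterations. ■

### 4.3 Partial cover

In prize-collecting set cover, we pay for the chosen sets and for the penalties of the uncovered elements. A ρ-approximation is LMP if its set cost plus ρ times its penalty is at most ρ times the optimum.

**Proof of Theorem 4.** We may assume that the costs are integers and that OPT > 0. We may also assume that ρ ≤ k, since otherwise the greedy algorithm suffices. Guess L with OPT ≤ L ≤ (1 + 1/(10ρ))·OPT. Let O be a set of exactly k elements covered by an optimal solution.

Set U_k = ∅. For d = k, k−1, …, 1, do the following.

1. Run the prize-collecting algorithm with penalty λ on U_d and zero elsewhere. Use λ = L/(ρ(d−1)) if d ≥ 2, and λ = 2ρL if d = 1. Let Q be the family of sets returned.
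2. Until k elements are covered, add a set of cost at most L with the least cost per newly covered element. Record the result as a candidate.
3. List the elements in the order in which they were covered, starting with those of Q. Let U_{d−1} consist of the first k−d+1 elements.

Output the cheapest candidate.

Call d *good* if |U_d∖O| < d. The value k is good. We analyze the candidate of the smallest good d ≥ 1.

If d = 1, then U_1 ⊆ O. The family Q then has cost plus penalty at most ρL, so it covers U_1. At most one set is added, for a total of at most (ρ+1)L.

Now let e = d−1 ≥ 1. Since d is good, the prize-collecting optimum is at most L + λe. Write the number of elements of U_d missed by Q as ρey, so that its penalty is yL. Then

$$c(Q)\le(\rho+1-y)L .$$

The shortfall of Q is at most d + ρey ≤ eρ(1+y).

Spread the cost of each greedy set evenly over the elements it newly covers. Suppose that element m+1 of the list is covered greedily, and that q of the first m elements lie outside O. At least k−m+q elements of O were then uncovered, so this element is charged at most L/(k−m+q).

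The charges up to position k−e therefore total at most L·ln(ρ(1+y)). Since e is not good, q ≥ e at all later positions. The charges from there to position k total at most L(1/(e+1) + ⋯ + 1/(2e)) ≤ L ln 2. These charges pay for every greedy set except possibly the last, which costs at most L. As ln(1+y) ≤ y, the candidate costs at most

$$(\rho+\ln\rho+2+\ln 2)\,L \;\le\; (\rho+\ln\rho+3)\,\mathrm{OPT}.$$

If the algorithm is LMP, write the number of missed elements as ey instead. Again c(Q) ≤ (ρ+1−y)L, but the shortfall is now at most e(2+y). The same calculation bounds the cost by (ρ + 2 + 2 ln 2)L ≤ (ρ+4)·OPT. ■

## References

[1] S. Arora and G. Karakostas. A 2+ε approximation algorithm for the k-MST problem. *Mathematical Programming* 107, 2006.

[2] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the k-MST problem. In *Proc. STOC*, 1996.

[3] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

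[4] M. Charikar, J. Naor, and B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Transactions on Networking* 12, 2004.

[5] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. In *Proc. SODA*, 2001.

[6] C. Chekuri, K. Quanrud, and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[7] F. Chudak, T. Roughgarden, and D. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming* 100, 2004.

[8] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *Proc. STOC*, 2005.

[9] M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. Schmidt, M. Schmidt, and J. Verschae. A local-search algorithm for Steiner forest. arXiv:1707.02753, 2017.

[10] M. Hajiaghayi, G. Kortsarz, and M. Salavatipour. Approximating buy-at-bulk and shallow-light k-Steiner trees. *Algorithmica* 53, 2009.

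[11] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Mathematics* 4, 1991.

[12] T. Inamdar and K. Varadarajan. On partial covering for geometric set systems. arXiv:1711.04882, 2017.

[13] D. Johnson, M. Minkoff, and S. Phillips. The prize collecting Steiner tree problem: theory and practice. In *Proc. SODA*, 2000.

[14] M. R. Khani and M. Salavatipour. Improved approximations for buy-at-bulk and shallow-light k-Steiner trees and (k,2)-subgraph. *J. Combinatorial Optimization* 31, 2016.

[15] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica* 59, 2011.

[16] S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM J. Computing* 45, 2016.

[17] M. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. Rosenkrantz, and H. Hunt. Bicriteria network design problems. *J. Algorithms* 28, 1998.

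[18] J. Mestre. Lagrangian relaxation and partial cover. arXiv:0712.3936, 2007.

[19] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: two metric network design. *SIAM J. Computing* 38, 2008.

[20] A 1.94281-approximation for k-MST. arXiv:2612.22839, 2026.
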